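# A short proof that approximate 2-means clustering takes linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sabharwal and Sen [Comput. Geom. 32 (2005) 159–172] showed that a $(1+\varepsilon)$-approximate 2-means clustering of $n$ points in $\mathbb R^d$ can be found, with constant probability, in time $O((1/\varepsilon)^{O(1/\varepsilon)}(d/\varepsilon)^d n)$. We give a short, self-contained proof of this result, with the factor $(d/\varepsilon)^d$ replaced by $d$.

The first center is the average of a uniform sample. The second is the average of a sample weighted by squared distance from the first. We compare the second center with the best possible partner of the first, which reduces the geometry of the proof to one triangle inequality.

## 1. Introduction

A clustering summarizes a large data set by a few representatives. For points in Euclidean space, the quality of the summary is commonly measured by squared distances.

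**Definition 1.1** (*$k$-means clustering*). Let $P$ be a set of $n$ points in $\mathbb R^d$. The cost of serving $S\subseteq P$ from a finite nonempty set of centers $K\subset\mathbb R^d$ is

$$\Delta(S,K)=\sum_{x\in S}\operatorname{dist}(x,K)^2 .$$

The $k$-means problem asks for a set $K$ of at most $k$ centers minimizing $\Delta(P,K)$. The minimum is denoted by $\Delta_O$. The clusters are formed by assigning each point to a nearest center.

**Definition 1.2** (*approximate clustering*). A set $K$ of at most $k$ centers is *$(1+\varepsilon)$-approximate* if $\Delta(P,K)\le(1+\varepsilon)\Delta_O$.

Our subject is the case $k=2$. We write $C(S)$ for the centroid of a nonempty set $S$, and abbreviate

$$\Delta(S,y)=\Delta(S,\{y\}),\qquad \Delta(S)=\Delta(S,C(S)),\qquad f(a,b)=\Delta(P,\{a,b\}).$$

We may assume that $0<\varepsilon\le 1/2$. We may also assume that $P$ contains two distinct points, so that $\Delta(P,a)>0$ for every $a$. Running times count arithmetic operations, comparisons and random choices.

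### 1.1. Our results

We prove that a $(1+\varepsilon)$-approximate 2-means clustering can be found with constant probability in time $O((1/\varepsilon)^{O(1/\varepsilon)}dn)$. This gives the full guarantee of the main theorem of Sabharwal and Sen [11, Theorem 4.8], by a smaller algorithm. The improved running time is already known; the contribution is the proof.

Matoušek [9] obtained time $O(n\log n)$ for fixed $d$ and $\varepsilon$. Sabharwal and Sen reached linear time by sampling one center, covering the directions around it by lines, and solving a one-dimensional problem on each line by pruning. Linear time can also be reached through coresets [3,4]. Kumar, Sabharwal and Sen [8] handled arbitrary dimension by alternating sampling and pruning; see also [1].

The closest proofs, and the simplest we know of, are those of Jaiswal, Kumar and Sen [6] and Jaiswal, Kumar and Yadav [7]. They draw points with probability proportional to squared distance from the centers already chosen. This is the $D^2$-sampling of [2,10], and our algorithm is a pared-down form of the algorithm of [6].

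Both proofs try to sample from a cluster of a *fixed optimal solution*. Even for $k=2$, nothing immediately keeps the points of the second optimal cluster away from the first chosen center $a$, and points near $a$ are rarely drawn. The two papers deal with this as follows (numbers refer to the arXiv versions).

- In [6], the instance is first assumed to be irreducible, meaning that fewer centers cost noticeably more. The optimal centers are shown to be separated, and the separation is transferred to the approximate centers. The assumption is removed afterwards (Lemmas 6 and 9, Theorem 13).
- In [7], the cluster is split into points of high and low sampling probability, and the cost of the latter is charged separately (Lemmas 2 and 3).

Both also bound the total sampling probability of the cluster, and then extract a uniform subsample using a coupling and a tail bound.

We avoid the obstacle by changing the target. Once $a$ is chosen, we discard the optimal solution and consider the best partner $z$ of $a$, with its cluster $S$. Adding $z$ saves exactly $|S|\,\|a-z\|^2$, and *every* point of $S$ is at distance at least $\|a-z\|/2$ from $a$. So the saving itself gives a lower bound on the sampling probability of each point of $S$. This holds for every $a$, however good or bad. Counting sample sequences then replaces the coupling and the tail bound.

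The ingredients have precedents. The sampling estimate is due to Inaba, Katoh and Imai [5]. Reoptimizing the second center occurs in [11, Lemma 4.2], as preparation for the reduction to lines. The half-distance bound, applied to optimal centers, is used in [6,8], and the case in which further centers save little is set aside in [6–8]. What we add is the observation that, for the reoptimized center, these facts give the required sampling bound at once.

## 2. Preliminaries

We need two elementary facts about costs and one about sampling.

### 2.1. Moving centers and reassigning points

Let $S$ be nonempty. Expanding the squares and using $\sum_{x\in S}(x-C(S))=0$ gives, for every $y$,

$$\Delta(S,y)=\Delta(S)+|S|\,\|y-C(S)\|^2. \tag{1}$$

Since a point is served most cheaply by its nearest center, every $S\subseteq P$ satisfies

$$f(a,b)\le\Delta(P\setminus S,a)+\Delta(S,b). \tag{2}$$

Equality holds when $S$ consists of the points strictly closer to $b$ than to $a$. In particular, $f(a,\cdot)$ attains its minimum, because it is the least of finitely many functions, each of which attains its minimum.

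### 2.2. Approximating the centroid of an unknown subset

The next lemma is the estimate of [5], stated for a distribution that need not be uniform or confined to the set of interest.

**Lemma 2.1.** *Let $S\subseteq P$ be nonempty. Let $y$ be the average of $m$ independent draws from a distribution on $P$ that gives each point of $S$ probability at least $\rho/|S|$, where $\rho>0$. Then, with probability at least $\rho^m/2$,*

$$\Delta(S,y)\le(1+2/m)\,\Delta(S).$$

**Proof.** Suppose first that the draws $x_1,\dots,x_m$ are uniform on $S$. The vectors $x_i-C(S)$ are independent, with mean zero and expected squared length $\Delta(S)/|S|$. Hence $|S|\,\|y-C(S)\|^2$ has expectation $\Delta(S)/m$. By Markov's inequality and (1), at least half of the $|S|^m$ sequences in $S^m$ have an average satisfying the stated bound.

Under the given distribution, each of these sequences has probability at least $(\rho/|S|)^m$. □

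## 3. The algorithm

The algorithm, shown in Fig. 1, repeats one random trial and keeps the best outcome. All draws are made with replacement, using fresh randomness.

> **Algorithm TwoAverages**$(P,\varepsilon)$
>
> Inputs: a point set $P$ and an accuracy $\varepsilon$.
> Output: two centers.
>
> 1. Set $m=\lceil 5/\varepsilon\rceil$ and $N=4(8m)^m$.
> 2. Perform $N$ independent trials of the following form.
>    - (a) Draw $m$ points uniformly from $P$. Let $a$ be their average.
>    - (b) Draw $m$ points from $P$ according to $q(x)=\|x-a\|^2/\Delta(P,a)$. Let $b$ be their average.
> 3. Among the $N$ pairs $(a,b)$, output one minimizing $f(a,b)$.

Fig. 1. The algorithm for two centers.

A trial takes $O(mnd)$ time. The probabilities $q(x)$ and the cost $f(a,b)$ take $O(nd)$ time to compute, each draw takes at most one scan of $P$, and the averages take $O(md)$ time.

**Remark 3.1.** Uniform choices from a list, the only randomness used in [11], suffice here too. In $O(n)$ time, form a list with $\lceil nq(x)\rceil$ copies of the index of each point $x$. Its length is at most $2n$, so a uniform entry gives $x$ with probability at least $q(x)/2$. The analysis uses only lower bounds on sampling probabilities, so it applies to this variant with $N=4(16m)^m$.

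## 4. Proof of correctness

Put $\lambda=1+2/m$. Since $m\ge 5/\varepsilon\ge 10$, we have

$$\lambda^2\le 1+\varepsilon\qquad\text{and}\qquad 1-1/\lambda\ge 1/m. \tag{3}$$

We show that each half of a trial has a chance, independent of $n$ and $d$, of losing at most a factor $\lambda$.

### 4.1. The first center

The first lemma says that step 2(a) can produce a center with a good partner.

**Lemma 4.1.** *With probability at least $\frac12\,2^{-m}$, step 2(a) gives $\min_z f(a,z)\le\lambda\Delta_O$.*

**Proof.** Take optimal centers $c_1,c_2$ with clusters $P_1,P_2$, where $|P_1|\ge n/2$. Lemma 2.1 applies to $P_1$ with $\rho=1/2$. So, with the stated probability, (2) gives

$$f(a,c_2)\le\lambda\Delta(P_1)+\Delta(P_2,c_2)\le\lambda\Delta_O. \qquad\square$$

### 4.2. The second center

The second lemma says that step 2(b) can find a nearly best partner for any center.

**Lemma 4.2.** *Fix any $a\in\mathbb R^d$. With probability at least $\frac12(4m)^{-m}$, step 2(b) gives $f(a,b)\le\lambda\min_z f(a,z)$.*

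**Proof.** Let $z$ minimize $f(a,\cdot)$. If $\Delta(P,a)\le\lambda f(a,z)$, then every $b$ works, since $f(a,b)\le\Delta(P,a)$. Assume therefore that $\Delta(P,a)>\lambda f(a,z)$.

The set $S$ of points of $P$ strictly closer to $z$ than to $a$ is then nonempty. Moreover $z=C(S)$, since otherwise (1) and (2) would give $f(a,C(S))<f(a,z)$. Every $x\in S$ satisfies $\|a-z\|\le\|a-x\|+\|x-z\|\le2\|x-a\|$. By (3) and (1), it follows that

$$\frac{\Delta(P,a)}{m}\le\Delta(P,a)-f(a,z)=\Delta(S,a)-\Delta(S)=|S|\,\|a-z\|^2\le4|S|\,\|x-a\|^2 .$$

That is, $q(x)\ge 1/(4m|S|)$ for every $x\in S$. Lemma 2.1 applies to $S$ with $\rho=1/(4m)$. So, with the stated probability, (2) gives

$$f(a,b)\le\Delta(P\setminus S,a)+\lambda\Delta(S)\le\lambda f(a,z). \qquad\square$$

The main theorem follows by multiplying the two bounds.

**Theorem 4.3.** *For any set $P$ of $n$ points in $\mathbb R^d$, Algorithm TwoAverages finds a $(1+\varepsilon)$-approximate 2-means clustering with probability at least $1-1/e$. Its running time is $O((1/\varepsilon)^{O(1/\varepsilon)}dn)$, and in particular $O((1/\varepsilon)^{O(1/\varepsilon)}(d/\varepsilon)^d n)$.*

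**Proof.** Apply Lemma 4.1, and then Lemma 4.2 conditionally on $a$. With probability at least $\frac14(8m)^{-m}=1/N$, a trial gives

$$f(a,b)\le\lambda^2\Delta_O\le(1+\varepsilon)\Delta_O.$$

The probability that all $N$ trials fail is at most $(1-1/N)^N\le1/e$. The total time is $O(Nmnd)=O((1/\varepsilon)^{O(1/\varepsilon)}dn)$, and $d\le(d/\varepsilon)^d$. □

**Remark 4.1** (*more centers*). The proof of the theorem is complete. Since [6,7] treat every $k$, we note that the simplification does not depend on having only two centers.

Extend a trial to $k$ centers by repeating step 2(b) with $q(x)=\operatorname{dist}(x,K)^2/\Delta(P,K)$, where $K$ is the current set of centers. Stop early if the cost is zero. When $j$ centers remain to be chosen, charge them the factor $\lambda$ in advance by setting

$$F_j(K)=\min_{z_1,\dots,z_j}\ \sum_{x\in P}\min\bigl\{\operatorname{dist}(x,K)^2,\ \lambda\|x-z_1\|^2,\dots,\lambda\|x-z_j\|^2\bigr\}.$$

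Lemma 2.1, applied to the largest optimal cluster with $\rho=1/k$, gives $F_{k-1}(\{a\})\le\lambda\Delta_O$ with probability at least $\frac12k^{-m}$.

Suppose now that $j\ge1$ and $F_j(K)\le\lambda\Delta_O$. If $\Delta(P,K)\le\lambda^2\Delta_O$, the trial has already succeeded. Otherwise (3) gives $\Delta(P,K)-F_j(K)\ge\Delta(P,K)/m>0$. Take minimizers $z_1,\dots,z_j$ and assign each point to a term attaining its inner minimum. The set $S$ assigned to some $z_i$ accounts for at least a $1/k$ share of the saving. As before, $z_i=C(S)$, and $\operatorname{dist}(z_i,K)\le2\operatorname{dist}(x,K)$ for all $x\in S$. Applying (1) at the point of $K$ nearest to $z_i$, we get, for all $x\in S$,

$$\frac{\Delta(P,K)}{km}\le\Delta(S,K)-\lambda\Delta(S)\le|S|\operatorname{dist}(z_i,K)^2\le4|S|\operatorname{dist}(x,K)^2 .$$

By Lemma 2.1, the next center $b$ satisfies $\Delta(S,b)\le\lambda\Delta(S)$ with probability at least $\frac12(4km)^{-m}$. Serving $S$ from $b$ then shows that $F_{j-1}(K\cup\{b\})\le F_j(K)$.

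Since $F_0(K)=\Delta(P,K)$, a trial is $(1+\varepsilon)$-approximate with probability at least $2^{-k}(4km)^{-km}$. Repetition gives constant success probability in time $(k/\varepsilon)^{O(k/\varepsilon)}dn$, which is the bound of [7].
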